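\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{A Short Proof of Secrecy and Robustness\\ for Active Attacks in Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed but unknown linear network of rank $m_0$ over a finite field. An adversary observes information of rank $m_2$ and, depending on it, adds noise of rank $m_1$. Her strategy is arbitrary, provided that it determines her observation uniquely. Hayashi, Owari, Kato, and Cai showed that, when $m_1+m_2<m_0$, the rate $m_0-m_1-m_2$ is achievable with perfect secrecy and vanishing error probability. We give a short, self-contained proof of this theorem with an explicit code. The earlier proofs use a separate protocol to deliver a secret hash key to the receiver. Our code delivers no key, and its secrecy and robustness both follow from counting roots of a polynomial in one variable.
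\end{abstract}

\section{Introduction}

In a coded network, an adversary, Eve, can both read and alter part of what the sender, Alice, transmits to the receiver, Bob. Protection against reading is called secrecy, and its study began with Cai and Yeung \cite{CY}. Using rank-metric codes, the paper \cite{SK} obtained perfect secrecy without knowledge of the network. Protection against alteration is called robustness. Let $m_0$, $m_1$, and $m_2$ be the ranks of the channel from Alice to Bob, of the noise added by Eve, and of the information read by Eve. The paper \cite{Jaggi} achieved robustness at the rate $m_0-m_1$ when $2m_1+m_2<m_0$, and the paper \cite{JL} stated the same rate when $m_1+m_2<m_0$. Yao, Silva, Jaggi, and Langberg \cite{Yao} found an error in the latter argument and gave a new one. They also achieved the rate $m_0-m_1-m_2$ with secrecy, and showed that it is optimal in their model.

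Hayashi, Owari, Kato, and Cai \cite[Theorem 2]{HOKC} established the rate $m_0-m_1-m_2$ for general transfer matrices and for active attacks, in which Eve's noise may influence her later observations. The paper \cite{HC} proves the theorem by the same route. Later studies treat other models, such as overwritten links \cite{Li} and attacked nodes \cite{SL}.

The proofs in \cite{Yao,HOKC,HC} all combine three codes. The first corrects errors when Bob holds a secret hash key and a hash value. The second delivers these to Bob, secretly and reliably, through the attacked network; in \cite{Yao}, it encodes each bit in the rank of a matrix. The third hides the message. The papers \cite{HOKC,HC} rely on earlier work for the second code, and obtain the third by privacy amplification.

Our purpose is to prove the full statement of \cite[Theorem 2]{HOKC} without delivering a key. Alice encodes her data $W$ as in \cite{SK}, and appends a uniformly random vector $U$ together with $f_W(U)$, where $f_W$ is the linearized polynomial with coefficients $W$. Bob accepts any codeword that explains his observation, and he need not recover $U$. Since $m_0-m_1>m_2$, whichever $m_1$ dimensions he discards as noise, there remains a direction in which he sees $U$ move and Eve does not. Along this direction, a wrong message is accepted only at the roots of one polynomial.

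The ingredients are known. The pair $(U,f_W(U))$ has the form of a K\"otter--Kschischang codeword \cite{KK}, here with random evaluation points. The paper \cite{Tian} used a linearized polynomial with the data as coefficients as a hash, evaluated at points shared secretly in advance. A keyless tag consisting of a random point and a polynomial value is the idea of algebraic manipulation detection \cite{AMD}, and the papers \cite{GS,WS} combined such tags with list decoding in the Hamming metric. The paper \cite{Ho} used information unknown to Eve to detect modification in a network. What we add is the combination of these ideas in a single code, and the argument in Step (3) of Section \ref{S3}, which makes the key unnecessary.

Section \ref{S2} describes the model. Section \ref{S3} proves the theorem and compares the proof with the earlier ones. Section \ref{S4} treats secrecy alone and robustness alone, and Section \ref{S5} concludes.

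\section{Formulation of linear network and active attack}\label{S2}

We use the model of \cite{HOKC}. Fix a prime power $q$ and nonnegative integers $m_0,\ldots,m_4$ as in Table \ref{TB}, with $m_0\le\min\{m_3,m_4\}$. A code may depend only on these numbers.

\begin{table}[htbp]
\caption{Parameters known to Alice and Bob}\label{TB}
\centering
\begin{tabular}{|c|l|}
\hline
$m_0$ & Lower bound on $\rank K_B$ (Alice to Bob)\\ \hline
$m_1$ & Upper bound on $\rank H_B$ (Eve to Bob)\\ \hline
$m_2$ & Upper bound on $\rank K_E$ (Alice to Eve)\\ \hline
$m_3$ & Number of symbols sent by Alice per use\\ \hline
$m_4$ & Number of symbols received by Bob per use\\ \hline
\end{tabular}
\end{table}

In $l$ uses of the network, Alice sends $X\in\FF_q^{m_3\times l}$ and Eve adds $Z\in\FF_q^{m_5\times l}$. Bob and Eve obtain
\begin{align}
Y_B=K_BX+H_BZ\in\FF_q^{m_4\times l},\qquad
Y_E=K_EX+H_EZ\in\FF_q^{m_6\times l}.\label{model}
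\end{align}
The four matrices $K_B,K_E,H_B,H_E$ have entries in $\FF_q$, and the dimensions $m_5,m_6$ are arbitrary. Eve's strategy is a function $\alpha$, and her noise is $Z=\alpha(Y_E)$.

\begin{definition}
An attack $\mathcal A=(K_B,K_E,H_B,H_E,\alpha)$ satisfies the \emph{uniqueness condition} if, for every $x\in\FF_q^{m_3\times l}$, the equation $y=K_Ex+H_E\alpha(y)$ has exactly one solution $y$. It is \emph{admissible} if, in addition,
\begin{align}
\rank K_B\ge m_0,\qquad \rank H_B\le m_1,\qquad \rank K_E\le m_2.\label{ranks}
\end{align}
\end{definition}

The uniqueness condition is the standing assumption of \cite[Section III]{HOKC}, and it makes \eqref{model} well defined. Its equation involves $x$ only through $K_Ex$. Hence
\begin{align}
Y_E\text{ and }Z\text{ are functions of }K_EX.\label{view}
\end{align}
This observation is one direction of the reduction theorem \cite[Theorem 1]{HOKC}.

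A code $\Phi$ of block-length $l$ consists of an encoder and a decoder. The encoder computes $X$ from the message $M$ and a private random variable $L$ independent of $M$. The decoder estimates $M$ from $Y_B$ alone. We write $P_e[\Phi,\mathcal A]$ for the error probability maximized over messages, and $I(M;Y_E,Z)[\Phi,\mathcal A]$ for the information leaked to Eve.

\section{Achievable rate with secrecy and robustness}\label{S3}

The following statement contains \cite[Theorem 2]{HOKC}, which is formulated with equalities in \eqref{ranks}.

\begin{theorem}\label{main}
Suppose that $r:=m_0-m_1-m_2>0$. There are codes $\Phi_n$ $(n>m_2)$ over $\FF_q$, with block-length $l_n$ and message set $\FF_q^{k_n}$, such that $k_n/l_n\to r$ and
\begin{align}
I(M;Y_E,Z)[\Phi_n,\mathcal A]&=0,\label{sec}\\
P_e[\Phi_n,\mathcal A]&\le q^{m_4(m_3+m_4)-n}\label{rob}
\end{align}
for every admissible attack $\mathcal A$ and every distribution of $M$.
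\end{theorem}

We first recall linearized polynomials. Let $F=\FF_{q^t}$. For $c=(c_0,\ldots,c_{d-1})\in F^d$, put
\begin{align*}
f_c(x):=c_0x+c_1x^q+\cdots+c_{d-1}x^{q^{d-1}}.
\end{align*}
This expression is linear in $c$ and $\FF_q$-linear in $x$. We apply $f_c$ to a vector $u\in F^m$ entry by entry, so that
\begin{align}
Af_c(u)=f_c(Au)\quad\text{for every matrix $A$ over $\FF_q$ with $m$ columns}.\label{comm}
\end{align}
Let $\langle u\rangle\subset F$ be the $\FF_q$-span of the entries of $u$. Then $\dim\langle Au\rangle\le\rank A$, with equality when the entries of $u$ are linearly independent over $\FF_q$. We write $(s,c)$ for the concatenation of coefficient vectors $s$ and $c$.

Part (a) of the next lemma is the basic property of Gabidulin codes \cite{Gab}, and part (b) is the secrecy mechanism of \cite{SK}. We include the proof.

\begin{lemma}\label{L1}
Let $u\in F^m$ and $d\ge0$.
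\begin{itemize}
\item[(a)] If $\dim\langle u\rangle\ge d$, the map $c\mapsto f_c(u)$ is injective on $F^d$.
\item[(b)] If $\dim\langle u\rangle\le d$ and $S$ is uniform on $F^d$, then $f_{(S,c)}(u)$ has the same distribution as $f_S(u)$ for every fixed $c$ of any length.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $f_c(u)=0$, then $f_c$ vanishes on $\langle u\rangle$, which has at least $q^d$ elements. Its degree is less than $q^d$, so $c=0$.

(b) Let $e=\dim\langle u\rangle$. By (a), the polynomials $f_s$ with $s\in F^e$ give $|F|^e$ distinct $\FF_q$-linear maps $\langle u\rangle\to F$, which is all of them. Padding with zeros, we find $s\in F^d$ with $f_s(u)=f_{(0,c)}(u)$, where $0\in F^d$. Then $f_{(S,c)}(u)=f_{S+s}(u)$, and $S+s$ is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\mbox{}\par
\noindent\textbf{Step (1): Encoder and decoder.}
Let $t:=(m_3+1)n$ and $F=\FF_{q^t}$. A basis of $F$ over $\FF_q$ identifies $\FF_q^{m\times t}$ with $F^m$, compatibly with left multiplication by matrices over $\FF_q$. So, for $l_n:=(n+2)t$, we regard $X,Z,Y_B,Y_E$ in \eqref{model} as matrices over $F$ with $n+2$ columns. Fix $g\in F^{m_3}$ whose entries are linearly independent over $\FF_q$.

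The message is $M\in F^{rn-m_2}$. Thus $k_n=(rn-m_2)t$ and $k_n/l_n\to r$. Alice draws $L_0,\ldots,L_n\in F^{m_2}$ and $U\in F^{m_3}$ uniformly and independently. She cuts $W:=(L_0,M)\in F^{rn}$ into blocks $W_1,\ldots,W_n\in F^r$, and sends the codeword
\begin{align}
X=\big[\,f_{(L_1,W_1)}(g),\ \ldots,\ f_{(L_n,W_n)}(g),\ \ U,\ \ f_W(U)\,\big].\label{enc}
\end{align}

A \emph{guess} is a pair of matrices $K\in\FF_q^{m_4\times m_3}$ and $P\in\FF_q^{m_4\times m_4}$ with $\rank K\ge m_0$ and $\dim\Ker P\le m_1$. A codeword $X'$ \emph{fits} this guess if
\begin{align}
PY_B=PKX'.\label{fit}
\end{align}
Bob outputs the message of the first codeword, in a fixed order, that fits some guess. If there is none, he outputs $0$.

\medskip
\noindent\textbf{Step (2): Secrecy.}
Fix the message. By \eqref{comm},
\begin{align*}
K_EX=\big[\,f_{(L_1,W_1)}(K_Eg),\ \ldots,\ f_{(L_n,W_n)}(K_Eg),\ K_EU,\ f_{(L_0,M)}(K_EU)\,\big].
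\end{align*}
Both $\langle K_Eg\rangle$ and $\langle K_EU\rangle$ have dimension at most $m_2$. Conditioning on $(L_0,U)$ and applying Lemma \ref{L1}(b) to each of the independent variables $L_1,\ldots,L_n$, we can delete $W_1,\ldots,W_n$ from the first $n$ columns without changing the distribution of the matrix. Now $L_0$ occurs only in the last column. Conditioning on $(L_1,\ldots,L_n,U)$ and applying Lemma \ref{L1}(b) to $L_0$, we can delete $M$ as well. So the distribution of $K_EX$ is the same for every message, and \eqref{view} gives \eqref{sec}.

\medskip
\noindent\textbf{Step (3): Robustness.}
Fix the message. The transmitted codeword fits any guess in which $K=K_B$ and $\Ker P$ is the column space of $H_B$. Hence Bob errs only if a codeword with data $W'\ne W$ fits some guess. There are at most $q^{m_4(m_3+m_4)}$ guesses. It therefore suffices to fix one guess $(K,P)$ and to show that such a codeword fits it with probability at most $q^{-n}$.

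Since $\rank PK_B\ge m_0-m_1>m_2\ge\rank K_E$, there is a vector $v\in\FF_q^{m_3}$ with
\begin{align*}
K_Ev=0,\qquad w:=PK_Bv\ne0.
\end{align*}
We may generate $U$ as $U_0+\lambda v$, with $U_0\in F^{m_3}$ and $\lambda\in F$ uniform and independent. Condition on $L_0,\ldots,L_n,U_0$, so that only $\lambda$ is random. The first $n$ columns of $X$ are then constant, and the last two are $U_0+\lambda v$ and $f_W(U_0)+f_W(\lambda)v$. Thus $K_EX$ is constant, and by \eqref{view} so is $Z$. Writing $Y_i$ for the $i$-th column of $Y_B$, we see that $Y_1,\ldots,Y_n$ are constant and that
\begin{align}
PY_{n+1}=a+\lambda w,\qquad PY_{n+2}=b+f_W(\lambda)w\label{line}
\end{align}
with constant vectors $a,b\in F^{m_4}$.

Consider a codeword $X'$ built from $W'$, $L_1',\ldots,L_n'$, and $U'$. The first $n$ columns of \eqref{fit} read
\begin{align*}
PY_i=f_{(L_i',W_i')}(PKg),\qquad i=1,\ldots,n.
\end{align*}
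Here $\dim\langle PKg\rangle=\rank PK\ge m_0-m_1=m_2+r$. By Lemma \ref{L1}(a), these equations allow at most one value of $W'$, and this value does not depend on $\lambda$. If there is no such value, or if it is $W$, we are done. Otherwise, the last two columns of \eqref{fit} require
\begin{align*}
PY_{n+2}=PKf_{W'}(U')=f_{W'}(PKU')=f_{W'}(PY_{n+1}).
\end{align*}
Substituting \eqref{line}, we obtain
\begin{align}
f_{W-W'}(\lambda)\,w=f_{W'}(a)-b.\label{root}
\end{align}
The vector $W-W'$ is nonzero and has length at most $m_3n$. So, in a coordinate where $w$ is nonzero, \eqref{root} is a polynomial equation in $\lambda$ of degree between $1$ and $q^{m_3n}$. It holds with probability at most $q^{m_3n}/q^t=q^{-n}$, which proves \eqref{rob}.
\end{proof}

\begin{remark}[Comparison with the earlier proofs]
The simplest earlier argument known to us is that of \cite{Yao}, whose arXiv version treats an invertible square matrix $K_B$ and $H_E=0$. Besides the secrecy code of \cite{SK}, it invokes the shared-secret code of \cite{Jaggi} and the decomposition of a received matrix into errors, erasures, and deviations from \cite{SKK}. It then analyzes a rank test for one secret bit, and repeats this test for every bit of the key and the hash value. The proof in \cite{HOKC} quotes the key-delivery protocol as its Proposition 6 and reproves the shared-secret code. It then adds the universal hashing lemma, a union bound over wiretap matrices, and an integrality argument to make the leakage exactly zero.

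Of these components, the present proof keeps only the secrecy code, which is proved in Lemma \ref{L1}. Step (3) replaces both the shared-secret code and the key delivery. The price is a search over guesses, whose number is independent of $n$ but exponential in the network dimensions, whereas the decoder of \cite{Yao} is polynomial in these dimensions. The statement of \cite[Theorem 2]{HOKC} has no complexity requirement.
\end{remark}

\begin{remark}[Imitation of Alice]
When $2m_1+m_2\ge m_0$, Eve may know or control $m_0-m_1$ linear combinations of Bob's symbols. She can then deceive a decoder that accepts any $m_0-m_1$ combinations passing a public test. This is the attack on \cite{JL} described in \cite[Section VIII of the arXiv version]{Yao}. In contrast, \eqref{fit} asks a codeword to explain all of Bob's observation except for at most $m_1$ dimensions. This is why the vector $v$ exists for every guess, including the wrong ones.
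\end{remark}

\section{Achievable rates with secrecy alone and robustness alone}\label{S4}

The same proof gives the two companion rates in \cite[Theorem 3 and Proposition 1]{HOKC}.

\begin{corollary}
Suppose that $m_2<m_0$. There are codes of rate tending to $m_0-m_2$ with the following properties for all attacks that satisfy the uniqueness condition, $\rank K_B\ge m_0$, and $\rank K_E\le m_2$. The leaked information is zero, and the error probability tends to zero uniformly when $\alpha=0$.
\end{corollary}

\begin{proof}
Take the codes of Theorem \ref{main} with $m_1=0$. Step (2) makes no use of $H_B$. When $\alpha=0$, Bob's observation is the same as for $H_B=0$, so Step (3) applies.
\end{proof}

\begin{corollary}
Suppose that $m_1+m_2<m_0$. There are codes of rate tending to $m_0-m_1$ that satisfy \eqref{rob} for every admissible attack.
\end{corollary}

\begin{proof}
Omit $L_0,\ldots,L_n$ from Step (1), and let $W=M$ consist of $n$ blocks in $F^{m_0-m_1}$. The rate is $(m_0-m_1)n/(n+2)$. Step (3) uses only the randomness of $U$. It still applies, because each of the first $n$ columns has $m_0-m_1$ coefficients and $W$ has length at most $m_3n$.
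\end{proof}

\section{Conclusion}\label{S5}

For a fixed linear network with $m_1+m_2<m_0$, the explicit code \eqref{enc} attains the rate $m_0-m_1-m_2$ with perfect secrecy and vanishing error probability against all admissible attacks. No key has to reach Bob. It is enough that, under each of his guesses, one direction of Alice's input is visible to him and invisible to Eve.

\end{document}
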